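# Identifiability of Hadamard-Sketched Tensors via Operator Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Large tensors can be factored after compressing each mode. Gaussian compression preserves identifiability whenever any compression of the same size does. The much faster subsampled randomized Hadamard transform (SRHT) takes only finitely many values, and its known guarantees need much larger sketches. We ask how many SRHT rows can do, for a given tensor, what $k$ Gaussian rows do. For any linear injectivity condition with $n$ unknowns and density $\kappa\le k$, we show that $O(\kappa\ln^2 n/\ln 2\kappa)$ rows suffice and that this order is optimal. It follows that every rank-$F$ decomposition that is nondegenerate (hence locally identifiable) after Gaussian compression remains so after SRHT compression with $O(\ln^2F)$ times as many rows per mode. No coherence or conditioning assumption is needed. For factors of full column rank, two modes can be reduced to $O(\sqrt F\ln F)$ rows while keeping global uniqueness and polynomial-time recovery.

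## 1 Introduction

The canonical polyadic decomposition (CPD) is useful largely because its factors are determined by the data. A method that compresses a tensor before factoring it must preserve this property.

Multi-way compressed sensing [1] and PARACOMP [2] draw their compression matrices from a continuous distribution. Such matrices avoid any fixed proper algebraic set almost surely, so the theory of generic identifiability applies. In particular, the compressed modes can be far shorter than the rank $F$. The drawback is the cost of dense multiplication.

ParaSketch, due to Yang, Zamzam and Sidiropoulos [3], removes this cost by using SRHT matrices. Its authors observe that the almost-sure argument is then unavailable. They instead preserve the Kruskal rank of each factor and apply Kruskal's theorem [4]. For factors of full column rank, this takes order $F\ln F$ rows or more in every mode. No argument through Kruskal's condition can bring two modes below $F/2$.

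This leaves a natural question. *If $k$ Gaussian rows keep a given tensor identifiable, how many SRHT rows do?* Our answer has three parts.

- *A sharp transfer principle.* We determine how many SRHT rows are needed for an arbitrary injectivity condition that is linear in each row (Theorem 1).
- *Local identifiability.* For every tensor, $O(k\ln^2F/\ln 2k)$ SRHT rows replace $k$ Gaussian rows, in all modes at once (Theorem 2).
- *Global identifiability.* For factors of full column rank, two modes can be of size $O(\sqrt F\ln F)$ (Theorem 3). If only the third factor has full column rank, $O(k^3\ln^2F)$ rows replace $k$ rows in the first mode (Theorem 4).

The factor $\ln^2F$ is necessary, and the example that shows this also corrects the row count in [3] for small Kruskal rank.

Earlier analyses of the SRHT concern norm preservation. They cover subspaces [5], repeated Hadamard rounds [6], [7], and Kronecker products [8]. A modewise embedding valid for all $F$-dimensional subspaces needs at least $F$ rows per mode, so such embeddings cannot reach our regime. The modewise results for CPD in [9] assume incoherent factors, and the uniqueness result in [10] keeps the sketched factor of full column rank.

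Our approach is to change coordinates until the given problem is well conditioned, using operator scaling [11], [12]. The idea of scaling in order to bound a rank goes back to Forster [13], and appears for block matrices in [14]. We combine it with a refinement of the matrix Khintchine inequality.

**Notation.** The columns of $A,B,C$ are $a_f,b_f,c_f$, and $k_A$ is the Kruskal rank of $A$. The symbol $\otimes$ is the tensor product, $\mathrm{Sym}^d$ denotes symmetric tensors of order $d$, and $\|\cdot\|$ is the spectral norm. We assume $F\ge2$. We fix a failure probability $\delta\in(0,1)$, treated as a constant inside $O(\cdot)$, and put
$$\Lambda(\kappa,n)=\frac{64\,\kappa}{\ln 2\kappa}\,\ln^2\frac{12n}{\delta}.$$
This is nondecreasing in both positive integer arguments.

## 2 Background

### 2.1 CPD and two notions of identifiability

Write $[\![A,B,C]\!]$ for the decomposition $\sum_{f=1}^F a_f\otimes b_f\otimes c_f$ in $\mathbb R^{I\times J\times K}$.

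**Definition 1.** (Uniqueness) A decomposition with $F$ nonzero terms is *unique* if these terms are the only way to write the tensor as a sum of at most $F$ rank-one tensors. It is *unique over $\mathbb C$* if this remains true when complex terms are allowed.

Kruskal's condition $k_A+k_B+k_C\ge 2F+2$ implies both.

**Definition 2.** (Nondegeneracy) A decomposition with $F$ nonzero terms is *nondegenerate* if tensors of the form
$$t_f=\alpha_f\otimes b_f\otimes c_f+a_f\otimes\beta_f\otimes c_f+a_f\otimes b_f\otimes\gamma_f \tag{1}$$
satisfy $\sum_f t_f=0$ only when every $t_f=0$.

Equivalently, the Jacobian of the model has rank $F(I+J+K-2)$. This is the standard criterion for local identifiability. It holds exactly when the condition number of the decomposition is finite [15].

### 2.2 The SRHT

Let $I$ be a power of two. As in [3], an SRHT with $L$ rows is $S=PHD$, where:

- $D$ is diagonal with independent uniform signs;
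- $H$ is the $\pm1$ matrix whose rows are the characters of $\mathbb F_2^{\log_2I}$;
- $P$ samples $L$ rows independently and uniformly.

Normalization plays no role here. The *sketch* of $[\![A,B,C]\!]$ is $[\![S_1A,S_2B,S_3C]\!]$, where the $S_j$ are independent SRHTs with $L_j$ rows.

## 3 Proposed approach: linear tests

### 3.1 The number of SRHT rows needed to pass a test

**Definition 3.** (Linear test) A *test* with $n$ unknowns is a map $x\mapsto M(x)=\sum_{i=1}^I x_iM_i$, where the $M_i$ are real $n'\times n$ matrices. A matrix with rows $s_1,\dots,s_L$ *passes* the test if $\bigcap_l\ker M(s_l)=\{0\}$. The *density* of the test is the least positive integer $\kappa$ such that
$$\dim U\le\kappa\,\dim(M_1U+\dots+M_IU)\quad\text{for all subspaces }U\subseteq\mathbb R^n.$$

For example, $S$ passes the test $M(x)=x^{\mathsf T}A$ exactly when $SA$ has full column rank.

If some $k$-row matrix passes a test, then a $k$-row Gaussian matrix passes almost surely. Moreover $\kappa\le k$, because the passing rows embed $U$ into $(\sum_iM_iU)^k$. A finite density is always at most $n$.

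**Theorem 1.** (main result)

(a) *For any test with at most $n$ unknowns and density at most $\kappa$, an SRHT with $L\ge\Lambda(\kappa,n)$ rows passes with probability at least $1-\delta$. In particular, if some $k$-row matrix passes, then $\Lambda(k,n)$ rows suffice.*

(b) *There is an absolute constant $c>0$ with the following property. For all $\kappa\ge1$ and $n\ge9\kappa^2$, some test with at most $n$ unknowns and density at most $\kappa$ is failed with probability at least $1/2$ whenever $L\le c\,\kappa\ln^2n/\ln2\kappa$.*

The bound does not involve $I$, $n'$, or the conditioning of the $M_i$. In the remaining range $\kappa\le n<9\kappa^2$ it has order $\kappa\ln2\kappa$, which is optimal by the known coupon collector example [5].

**Corollary 1.** *Suppose that some modewise compression to size $k_1\times k_2\times k_3$ is injective on a given $n$-dimensional space of tensors. Then SRHT compression with $L_j\ge\Lambda(k_j,n)$ is injective on that space with probability at least $1-3\delta$.*

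Indeed, with two of the matrices fixed, injectivity is a test for the third, so they can be replaced one at a time.

**Remark 1.** The matrices that fail a test are cut out by minors of degree $n$, but a degree bound alone cannot give Theorem 1. There are at most $2^II^L$ SRHT matrices. Vanishing on the row space of one of them imposes at most $(2I+1)^L$ linear conditions on forms of degree $2I$. These forms have dimension $\binom{3I-1}{I-1}\ge3^{I-1}$. So, for a suitable $I=O(L\ln 2L)$, some nonzero form of degree $2I$ vanishes on the row space of *every* $L$-row SRHT. A single Gaussian row avoids its zero set almost surely.

### 3.2 Ingredients

Three lemmas lead to Theorem 1. The first is a version of the operator scaling theorem [11], [12], for which we include a short proof.

**Lemma 1.** *If a test has density at most $\kappa$, there are invertible $Q,R$ such that the matrices $\tilde M_i=QM_iR$ satisfy*
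$$\sum_i\tilde M_i^{\mathsf T}\tilde M_i=\mathrm{Id},\qquad \sum_i\tilde M_i\tilde M_i^{\mathsf T}\preceq2\kappa\,\mathrm{Id}.$$

The usual tail bound for a matrix Rademacher series [16] involves the larger of these two variances. The second lemma replaces it by their logarithmic mean. This is the source of the denominator $\ln2\kappa$.

**Lemma 2.** *Suppose $\sum_iM_i^{\mathsf T}M_i=\mathrm{Id}_n$ and $\sum_iM_iM_i^{\mathsf T}\preceq v\,\mathrm{Id}$ with $v>1$. Put $\ell=(v-1)/\ln v$. For a uniform sign vector $\varepsilon$ and all $u\ge0$,*
$$\Pr\{\|M(\varepsilon)\|^2\ge u\}\le2n\,e^{-u/(8\ell)}.$$

The third lemma supplies the lower bounds. Indicators of subspaces are known obstructions for Hadamard sampling; see [5], [17] and, for the matching of signs, [8].

**Lemma 3.** *Let $2\le m\le q$ be powers of two and let $I=q^3$. There are $q$ disjoint sets $\Omega_\alpha$ of $m$ coordinates such that, for an $L$-row SRHT $S$:*

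(i) *with probability at least $1-4^{L/m}/q$, some $\alpha$ has $SD\mathbf 1_{\Omega_\alpha}=0$;*

(ii) *with probability at least $1-2^m4^{L/m}/q$, some $\alpha$ has $S\mathbf 1_{\Omega_\alpha}=0$.*

Appendix A proves these lemmas and Theorem 1.

## 4 Identifiability of the sketched CPD

The proofs for this section are in Appendix B.

### 4.1 Local identifiability

**Theorem 2.** *Suppose $[\![G_1A,G_2B,G_3C]\!]$ is nondegenerate for some matrices $G_j$ with $k_j$ rows. If $L_j\ge\Lambda(k_j,2F^2)$ for $j=1,2,3$, then the sketch is nondegenerate with probability at least $1-3\delta$.*

The $G_j$ may be chosen with full knowledge of the factors. Thus the SRHT is within logarithmic factors of the best compression for each individual tensor.

Lickteig [18] proved that a generic $k\times k\times k$ decomposition with $F$ terms is nondegenerate when $k\ne3$ and $F(3k-2)\le k^3$. Factors of full column rank can be mapped to any prescribed factors. Taking $k=\max(4,\lceil\sqrt{3F}\rceil)$ therefore gives the following.

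**Corollary 2.** *If $A,B,C$ have full column rank, then $O(\sqrt F\ln F)$ rows per mode give a nondegenerate sketch with probability at least $1-3\delta$.*

### 4.2 Global identifiability

Uniqueness is not a linear condition. When one factor has full column rank, however, it can be certified by a linear test.

**Theorem 3.** *Let $A$ and $C$ have full column rank, and let $2\le r\le k_B$. Suppose*
$$L_1\ge\Lambda(2\lceil F/r\rceil,F^2),\qquad L_2\ge\Lambda(r,F^2),\qquad L_3\ge\Lambda(F,F).$$
*Then, with probability at least $1-3\delta$, the sketch is unique. On the same event, its terms can be computed by solving linear systems of polynomial size and one $F\times F$ eigenproblem.*

Uniqueness forces the matrices $S_1a_f\otimes S_2b_f$ to be independent, so $L_1L_2\ge F$. The product $L_1L_2$ is therefore optimal up to logarithmic factors. Table 1 uses $r=\lceil\sqrt F\rceil$.

**TABLE 1:** Orders of the sketch dimensions for factors of full column rank, with $I=J=K$

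| Compression | Modes 1 and 2 | Mode 3 | Guarantee |
|---|---|---|---|
| Gaussian [1] | $\sqrt F$ | $F$ | unique |
| SRHT [3] | $(F+\ln I)\ln F$ | $(F+\ln I)\ln F$ | unique |
| SRHT, Theorem 3 | $\sqrt F\ln F$ | $F\ln F$ | unique |
| SRHT, Corollary 2 | $\sqrt F\ln F$ | $\sqrt F\ln F$ | nondegenerate |

A test of higher order removes the assumptions on $A$ and $B$.

**Theorem 4.** *Let $C$ have full column rank. Suppose $[\![GA,B,C]\!]$ is nondegenerate and unique over $\mathbb C$ for some real matrix $G$ with $k$ rows. If $S$ is an SRHT with at least $\Lambda(k,F^{k+1})=O(k^3\ln^2F)$ rows, then $[\![SA,B,C]\!]$ is unique with probability at least $1-\delta$.*

**Remark 2.** These statements concern one ParaSketch replica. Replacing $\delta$ by $\delta/T$ makes them hold for $T$ replicas simultaneously, even though the replicas share their sign matrices.

### 4.3 Necessity of the logarithms

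**Proposition 1.** *Let $p\ge8$, $F=2^p+1$ and $I=2^{3p}$. There is a decomposition with $k_A=2$ and $B=C=\mathrm{Id}_F$ that has both of the following properties.*

(i) *Compressing the first mode with two Gaussian rows almost surely gives a decomposition that is nondegenerate and unique over $\mathbb C$.*

(ii) *An SRHT with $L\le p^2/64$ rows annihilates a column of $A$ with probability at least $1-2^{-p/2}$.*

Theorems 2 and 4 are thus sharp for bounded $k$.

Theorem 2 is also sharp at $k=F$. Take $F$ a power of two, $A=B=\mathrm{Id}_F$, and a $2\times F$ matrix $C$ with $k_C=2$. A dimension count shows that $[\![S,B,C]\!]$ can be nondegenerate only if $S$ has rank $F$. By coupon collecting, this takes order $F\ln F$ rows.

**Remark 3.** The decomposition in Proposition 1 satisfies Kruskal's condition. For fixed accuracy, Lemma 1 and Theorem 4 of [3] prescribe order $\ln I$, that is, order $p$, rows in its first mode. With so few rows, a whole component is lost with probability tending to one. Those two statements therefore need a larger row count when $k_A$ is much smaller than $F$.

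## 5 Conclusions

An SRHT passes every linear test that a Gaussian sketch passes, at a logarithmic cost whose worst-case order in terms of density is given by Theorem 1. This transfers local identifiability for all tensors, and it gives global uniqueness with two modes near $\sqrt F$.

Our results concern exact data and give no quantitative noise bounds. We have not proved global uniqueness when all three modes are near $\sqrt F$. We also do not know whether Theorem 2 is sharp for every intermediate $k$, or whether the exponent of $k$ in Theorem 4 can be lowered.

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

Let $\Phi(Z)=\sum_iM_iZM_i^{\mathsf T}$. If $\Pi$ is an orthogonal projector of rank $j\ge1$, then $\Phi(\Pi)$ has rank at least $\lceil j/\kappa\rceil$. By compactness, its $\lceil j/\kappa\rceil$-th largest eigenvalue is at least some $\eta>0$ independent of $\Pi$ and $j$.

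Let $Z\succ0$ have eigenvalues $z_1\ge\dots\ge z_n$. Since $Z\succeq z_j\Pi$ for some projector $\Pi$ of rank $j$, the $\lceil j/\kappa\rceil$-th eigenvalue of $\Phi(Z)$ is at least $\eta z_j$. Each index $\lceil j/\kappa\rceil$ arises from at most $\kappa$ values of $j$. Hence
$$2\kappa\ln\det(\mathrm{Id}+\Phi(Z))-\ln\det Z\ \ge\ \sum_j\big[2\ln(1+\eta z_j)-\ln z_j\big].$$

Each summand is bounded below and tends to infinity as $z_j\to0$ or $z_j\to\infty$. So the left side attains its minimum at some $Z\succ0$. Its gradient vanishes there:
$$2\kappa\sum_iM_i^{\mathsf T}(\mathrm{Id}+\Phi(Z))^{-1}M_i=Z^{-1}.$$

Take $R=Z^{1/2}$ and $Q=\sqrt{2\kappa}\,(\mathrm{Id}+\Phi(Z))^{-1/2}$. The last equation gives the first claim. The second follows from $Q\Phi(Z)Q\preceq2\kappa\,\mathrm{Id}$. ∎

### Proof of Lemma 2

Put
$$Y_i=\begin{pmatrix}0&M_i^{\mathsf T}\\M_i&0\end{pmatrix},\qquad Y=\sum_ix_iY_i.$$
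Then $\cosh Y=\mathrm{diag}(E,E')$, where $E$ is $n\times n$ and $E,E'\succeq\mathrm{Id}$. Let $h(x)=\operatorname{tr}E$. Since $M(x)$ and its transpose have the same nonzero singular values,
$$\operatorname{tr}(E'-\mathrm{Id})=h-n,\qquad \operatorname{tr}e^Y=2h+n'-n.$$
In particular, $h$ is convex.

We bound the Laplacian of $h$. Use Duhamel's formula, and then the inequality $e^y\le2\cosh y$ in an eigenbasis of $Y$:
$$\begin{aligned}
2\Delta h&=\sum_i\int_0^1\operatorname{tr}\big(Y_ie^{sY}Y_ie^{(1-s)Y}\big)\,ds\\
&\le2\sum_i\int_0^1\operatorname{tr}\big(Y_i(\cosh Y)^sY_i(\cosh Y)^{1-s}\big)\,ds\\
&=4\int_0^1\sum_i\operatorname{tr}\big(M_i^{\mathsf T}E'^{\,s}M_iE^{1-s}\big)\,ds.
\end{aligned}$$

In eigenbases of $E'$ and $E$, the last integrand is $\sum_{j,l}w_{jl}(E'_{jj})^s(E_{ll})^{1-s}$, with $w_{jl}=\sum_i(M_i)_{jl}^2\ge0$. By Hölder's inequality it is at most
$$\Big(\operatorname{tr}E'\sum_iM_iM_i^{\mathsf T}\Big)^s\Big(\operatorname{tr}E\sum_iM_i^{\mathsf T}M_i\Big)^{1-s}\le\big(v(h-n)+n\big)^sh^{1-s}\le v^sh.$$
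Since $\int_0^1v^s\,ds=\ell$, we obtain $\Delta h\le2\ell h$.

Let $g$ be a standard Gaussian vector and put $\psi(t)=\mathbb E\,h(\sqrt t\,g)$. The function $h$ and its derivatives grow at most exponentially, so
$$\psi'(t)=\tfrac12\mathbb E\,\Delta h(\sqrt t\,g)\le\ell\psi(t).$$
Thus $\psi(t)\le ne^{\ell t}$.

Conditioning on the signs of $g$ and applying Jensen's inequality gives, for $\theta\ge0$,
$$\tfrac12\mathbb E\,e^{\theta\|M(\varepsilon)\|}\le\mathbb E\,h(\theta\varepsilon)\le\psi(\pi\theta^2/2)\le ne^{2\ell\theta^2}.$$
Markov's inequality with $\theta=\sqrt u/(4\ell)$ completes the proof. ∎

### Proof of Theorem 1(a)

By monotonicity of $\Lambda$, we may take $n$ and $\kappa\le n$ to be the exact parameters of the test. The scaling in Lemma 1 does not change which matrices pass, so we assume it has been applied. Lemma 2 then holds with $v=2\kappa$, and $\ell\le\min(2n,\,2\kappa/\ln2\kappa)$.

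Let $x_1,\dots,x_I$ be the rows of $HD$. Define
$$\rho=8\ell\ln\frac{64n\ell}{\delta},\qquad \tau(D)=\frac1I\sum_j\big(\|M(x_j)\|^2-\rho\big)_+.$$
Each $x_j$ is a uniform sign vector. Integrating the tail bound of Lemma 2 gives $\mathbb E\,\tau\le16n\ell e^{-\rho/(8\ell)}=\delta/4$. So $\tau(D)\le1/2$ with probability at least $1-\delta/2$. Fix such a $D$.

The columns of $HD$ are orthogonal, so $\frac1I\sum_jM(x_j)^{\mathsf T}M(x_j)=\mathrm{Id}$. For *every* subspace $U$, with orthogonal projector $\Pi$, it follows that
$$\dim U=\frac1I\sum_j\|M(x_j)\Pi\|_{\mathrm F}^2\le\frac\rho I\sum_j\operatorname{rank}(M(x_j)\Pi)+\tau(D)\dim U.$$
Hence intersecting $U$ with $\ker M(x_j)$, for a uniformly sampled $j$, lowers its dimension by at least $\dim U/(2\rho)$ in expectation.

Apply this to the common kernel of the rows sampled so far. After $L$ rows, its expected dimension is at most $ne^{-L/(2\rho)}$. This is at most $\delta/2$, because
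$$2\rho\ln\frac{2n}\delta\le\frac{32\kappa}{\ln2\kappa}\,\ln\frac{128n^2}\delta\,\ln\frac{2n}\delta\le\Lambda(\kappa,n).$$
The total failure probability is therefore at most $\delta$. ∎

### Proof of Lemma 3

Index the coordinates by the additive group $\mathbb F_q^3$. Fix a subgroup $V\subseteq\mathbb F_q$ of size $m$. For $\alpha\in\mathbb F_q$, put
$$V_\alpha=\{(y,\alpha y,0):y\in V\},\qquad \Omega_\alpha=V_\alpha+(0,0,\alpha).$$

A character sums to zero on $\Omega_\alpha$ exactly when it is nontrivial on $V_\alpha$. Distinct $V_\alpha$ meet only in zero, so the restrictions of a uniform character to them are pairwise independent. The events $SD\mathbf 1_{\Omega_\alpha}=PH\mathbf 1_{\Omega_\alpha}=0$ are therefore pairwise independent, each with probability $(1-1/m)^L\ge4^{-L/m}$.

For (ii), also require $D$ to be constant on $\Omega_\alpha$. This multiplies each probability by $2^{1-m}$ and preserves pairwise independence.

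By Chebyshev's inequality, $q$ pairwise independent events of probability $\mu$ all fail with probability at most $1/(q\mu)$. Both claims follow. ∎

We will use the following special case of (ii). Let $q=2^p$ with $p\ge8$, and let $m$ be the power of two in $(p/8,p/4]$. Then
$$L\le p^2/64\ \Longrightarrow\ \Pr\{S\mathbf 1_{\Omega_\alpha}=0\text{ for some }\alpha\}\ge1-2^{-p/2}. \tag{2}$$

### Proof of Theorem 1(b)

For $\kappa=1$, take $p=\lfloor\log_2n\rfloor$ and $M(x)=\mathrm{diag}(\langle x,\mathbf 1_{\Omega_\alpha}\rangle)_\alpha$. One Gaussian row passes, so the density is one, and (2) gives the claim. The cases $p<8$ are vacuous for small $c$.

For $\kappa\ge2$, put $r=\lfloor\ln n/(2\ln3\kappa)\rfloor\ge1$. Let $m$ and $q$ be the largest powers of two not exceeding $(\kappa-1)r+1$ and $\sqrt n$, respectively. Then $m\ge\max(2,\kappa r/4)$ and $q\ge4$. The space of forms of degree $r$ in $m$ variables has dimension
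$$\binom{m+r-1}r\le\binom{\kappa r}r\le(3\kappa)^r\le\sqrt n.$$
In particular $m\le q$, so Lemma 3 applies.

Let the unknown be a tuple $(\phi_\alpha)$, where $\phi_\alpha$ is a form of degree $r$ in the variables $y_i$, $i\in\Omega_\alpha$. There are at most $n$ scalar unknowns. Define
$$M(x)\phi=\Big(\sum_{i\in\Omega_\alpha}x_i\,\partial_i\phi_\alpha\Big)_\alpha.$$

To bound the density, make the monomials $y^\nu$ orthogonal, with squared norms $\nu!$. Multiplication by $y_i$ is then adjoint to $\partial_i$, and Euler's identity gives
$$\sum_iM_i^{\mathsf T}M_i=r\,\mathrm{Id},\qquad\sum_iM_iM_i^{\mathsf T}=(m+r-1)\,\mathrm{Id}\preceq\kappa r\,\mathrm{Id}.$$
Let $\Pi$ and $\Pi'$ project onto $U$ and $U'=\sum_iM_iU$. Then
$$r\dim U=\sum_i\|M_i\Pi\|_{\mathrm F}^2\le\sum_i\|\Pi'M_i\|_{\mathrm F}^2\le\kappa r\dim U'.$$
So the density is at most $\kappa$.

If $SD\mathbf 1_{\Omega_\alpha}=0$, then every row of $S$ annihilates the nonzero form $(\sum_{i\in\Omega_\alpha}D_{ii}y_i)^r$, and $S$ fails. By Lemma 3(i), this has probability at least $1-q^{-1/2}\ge1/2$ whenever $L\le\frac14m\log_2q$. That threshold is at least $c\,\kappa\ln^2n/\ln2\kappa$. ∎

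## Appendix B: Proofs for Section 4

Write $\mathcal B$ and $\mathcal C$ for the column spaces of $B$ and $C$.

### Proof of Theorem 2

It suffices to replace one compression matrix at a time. We absorb the other two into $B$ and $C$, and assume that $[\![GA,B,C]\!]$ is nondegenerate.

In any nondegenerate decomposition, the matrices $b_f\otimes c_f$ are independent, since a relation among them could be tensored with a nonzero vector. The same holds for the other pairs of modes. Consequently, nondegeneracy is unaffected by restricting (1) to $\beta_f\in\mathcal B$ and $\gamma_f\in\mathcal C$. Indeed, projecting a relation $\sum_f t_f=0$ onto $\mathcal B^\perp$ in the second mode, or onto $\mathcal C^\perp$ in the third, forces these memberships.

Take as unknowns $\beta_f\in\mathcal B/\mathbb Rb_f$ and $\gamma_f\in\mathcal C/\mathbb Rc_f$, at most $2F^2$ scalars in all. Define
$$M(x)(\beta,\gamma)=\sum_f\langle x,a_f\rangle(\beta_f\otimes c_f+b_f\otimes\gamma_f)\quad\text{modulo }\operatorname{span}\{b_f\otimes c_f\}_f.$$
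All rows of a matrix $S$ annihilate $(\beta,\gamma)$ exactly when there are vectors $\alpha_f$ with $\sum_ft_f=0$ for the decomposition $[\![SA,B,C]\!]$.

If that decomposition is nondegenerate, then each $t_f=0$. This forces $\beta_f\in\mathbb Rb_f$ and $\gamma_f\in\mathbb Rc_f$, so $S$ passes. In particular, $G$ passes.

Conversely, suppose $S$ passes. The $f$-th block of unknowns is nonzero because $\dim\mathcal B\cdot\dim\mathcal C\ge F\ge2$, and so $Sa_f\ne0$. In any relation, each $t_f$ has the form $\alpha_f'\otimes b_f\otimes c_f$. Independence of the $b_f\otimes c_f$ then gives $t_f=0$. Thus $[\![SA,B,C]\!]$ is nondegenerate.

Theorem 1(a), applied once in each mode, completes the proof. ∎

### A linear certificate of uniqueness

Assume $k_B\ge2$. The *test of order $d$* has unknowns $z_f\in\mathrm{Sym}^d\mathcal B/\mathbb Rb_f^{\otimes d}$, at most $F^{d+1}$ scalars in all. It is given by
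$$M(x)z=\sum_f\langle x,a_f\rangle\,b_f\otimes z_f\quad\text{modulo }\mathrm{Sym}^{d+1}\mathcal B.$$
It linearizes the rank-one criterion of Jiang and Sidiropoulos [19]. Related linearizations are used in [20].

**Lemma 4.** *If $S$ passes the test of some order $d\ge1$ and $C$ has full column rank, then $[\![SA,B,C]\!]$ is unique.*

*Proof.* Suppose $\sum_f\lambda_fSa_f\otimes b_f=y\otimes w$ with $0\ne w\in\mathcal B$. Every row of $S$ annihilates the tuple $z_f=\lambda_fw^{\otimes d}$. So $\lambda_f\ne0$ forces $w$ to be parallel to $b_f$, and at most one $\lambda_f$ is nonzero. If $y=0$, we may choose $w$ parallel to no $b_f$, which gives $\lambda=0$.

Hence the matrices $Sa_f\otimes b_f$ are independent, and up to scale they are the only rank-one matrices in their span $\mathcal W$.

Since $C$ has full column rank, the third-mode slices span $\mathcal W$. Any decomposition with at most $F$ terms must therefore use a basis of $\mathcal W$ made of rank-one matrices. This determines its first two factors up to order and scale, and then its third. ∎

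### Proof of Theorem 3

Partition the indices into $g=\lceil F/r\rceil$ groups of size at most $r$. Consider the direct sum of the tests $x\mapsto x^{\mathsf T}B_\Gamma$, where $B_\Gamma$ is a column submatrix and $\Gamma$ ranges over the groups and all pairs of indices. This test has $F^2$ unknowns, and $r$ Gaussian rows pass it.

By Theorem 1(a), except with probability $2\delta$, the columns of $S_2B$ are pairwise independent and independent within each group, and $S_3C$ has full column rank. Condition on this event, and rename these factors $B$ and $C$.

We claim that some matrix with $2g$ rows passes the test of order one. Allot two rows to each group. Since $A$ has full column rank, we can choose $G$ so that $Ga_f$ equals $(1,f)^{\mathsf T}$ in the rows of its group and vanishes elsewhere. If every row of $G$ annihilates $z$, then for each group $\Gamma$,
$$\sum_{f\in\Gamma}Ga_f\otimes(b_f\wedge z_f)=0.$$

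Extend $(b_f)_{f\in\Gamma}$ to a basis of $\mathcal B$, and let $z_{fj}$ be the coordinates of $z_f$ in it. For distinct $f,j\in\Gamma$, the coefficient of $b_f\wedge b_j$ is $z_{fj}Ga_f-z_{jf}Ga_j$, so $z_{fj}=0$. For an added basis vector $j$, the corresponding coefficient is $z_{fj}Ga_f$, so again $z_{fj}=0$. Hence $z_f\in\mathbb Rb_f$, which proves the claim.

By Theorem 1(a), $S_1$ passes this test except with probability $\delta$. Lemma 4 then gives uniqueness.

To compute the terms, obtain $\mathcal W$ from the slices and form
$$\mathcal W'=(\mathcal W\otimes\mathcal B)\cap(\mathbb R^{L_1}\otimes\mathrm{Sym}^2\mathcal B).$$
Here $\mathcal B$ is the span of the second-mode fibers. Since $S_1$ passes, $\mathcal W'$ has basis $S_1a_f\otimes b_f\otimes b_f$.

We finish by simultaneous diagonalization [21]. Contracting the last index with generic vectors $u$ and $u'$ gives two isomorphisms $\mathcal W'\to\mathcal W$. The first, composed with the inverse of the second, has eigenvectors $S_1a_f\otimes b_f$ and distinct eigenvalues $\langle u,b_f\rangle/\langle u',b_f\rangle$. A linear system then yields the third factor. ∎

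### Proof of Theorem 4

We use the following case of a theorem of Chardin, Fall and Nagel [22, Corollary 2.4]. A graded module over a polynomial ring that has dimension at most one, $k$ generators in degree zero, and relations in degree one has Castelnuovo–Mumford regularity at most $k-1$. Its Hilbert function therefore equals its Hilbert polynomial in all degrees at least $k$.

Work over $\mathbb C$. Nondegeneracy is a rank condition, so it still holds. Put $\tilde a_f=Ga_f$ and $\mathcal W=\operatorname{span}\{\tilde a_f\otimes b_f\}$, which has dimension $F$. Up to scale, $\mathcal W$ contains no other rank-one matrix, because exchanging one into this basis would give a second decomposition. In particular $k_B\ge2$.

For $w\in\mathcal B$, define
$$\Theta(w):\mathbb C^k\to(\mathbb C^k\otimes\mathcal B)/\mathcal W,\qquad y\mapsto y\otimes w.$$
Let $\mathcal N$ be the cokernel of $\Theta^{\mathsf T}$ over the ring of polynomials on $\mathcal B$. It has $k$ generators and linear relations. The dual of its part of degree $k+1$ is
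$$\mathcal W'=(\mathcal W\otimes\mathrm{Sym}^k\mathcal B)\cap(\mathbb C^k\otimes\mathrm{Sym}^{k+1}\mathcal B).$$

For $w\ne0$, the map $\Theta(w)$ is injective unless $w$ is parallel to some $b_f$, in which case its kernel is $\mathbb C\tilde a_f$. So the sheaf of $\mathcal N$ is supported on $F$ projective points, and its stalks there are cyclic.

We show that each stalk has length one. A longer cyclic stalk would have a quotient $\mathbb C[\epsilon]/(\epsilon^2)$. This would give $\alpha$ and $\beta\notin\mathbb Cb_f$ with
$$\Theta(b_f+\epsilon\beta)(\tilde a_f+\epsilon\alpha)=0\pmod{\epsilon^2},$$
that is, $\alpha\otimes b_f+\tilde a_f\otimes\beta\in\mathcal W$. Tensoring with $c_f$ produces a relation of the form (1) with $t_f\ne0$, contrary to nondegeneracy.

The Hilbert polynomial of $\mathcal N$ is therefore the constant $F$, and the regularity bound gives $\dim\mathcal W'=F$. So $\mathcal W'$ is spanned by the tensors $\tilde a_f\otimes b_f^{\otimes(k+1)}$. Since the $\tilde a_f\otimes b_f$ are independent, this says that $G$ passes the test of order $k$. Theorem 1(a) and Lemma 4 complete the proof. ∎

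### Proof of Proposition 1

Let the first $2^p$ columns of $A$ be the indicators $\mathbf 1_{\Omega_\alpha}$ in (2), and let the last column be $a_1+a_2$. Then $k_A=2$, and (ii) follows from (2).

For (i), the vectors $Ga_f$ are almost surely pairwise independent, so Kruskal's condition gives uniqueness over $\mathbb C$. Now consider a relation $\sum_f t_f=0$. The first-mode fiber at position $(f,f)$ receives a contribution only from $t_f$. For $f\ne j$, the fiber at $(f,j)$ receives a multiple of $Ga_f$ from $t_f$, a multiple of $Ga_j$ from $t_j$, and nothing else. All contributions must therefore vanish, which proves nondegeneracy. ∎
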